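# How Many Compressed Cubes Does PARACOMP Need? Identifiability Thresholds Without a Minimum Replica Size

Claude

*Autonomous unpublished manuscript*

PARACOMP compresses an $I\times J\times K$ tensor of rank $F$ into $P$ random replicas of size $L\times M\times N$. Its identifiability theorem asks for replicas that are individually uniquely decomposable and share anchor columns. This article removes both requirements, for noiseless real tensors whose factor matrices have full column rank. A counting bound $P_*$, computed from seven matrix ranks, is shown to be necessary. For every replica size, $(1+O(\eta))P_*$ independent replicas suffice almost surely, where $\eta=\max(L/I,M/J,N/K)$ and the implied constant is absolute. For cubic tensors and cubic replicas of side $L\ne3$, the minimum number of replicas is given in closed form up to an additive absolute constant. If $F\ge12\max(LM,LN,MN)$, it suffices that the replicas hold more than $F(I+J+K-2)$ numbers in total. For uniquely decomposable replicas and $F,P\ge2$, a necessary and sufficient condition is given, which also corrects the original one. The results concern identifiability; no efficient decoder is claimed.

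## I. Introduction

An $I\times J\times K$ tensor of rank $F$ has $IJK$ entries, but at most $F(I+J+K-2)$ degrees of freedom. A convenient way to exploit this gap is to multiply each mode by a fat random matrix, producing a small $L\times M\times N$ *replica*. When the replica size is dictated by the memory of a computing node, the basic design question is how many replicas to keep.

One replica can be enough if the latent factors are sparse [2]. For dense factors, Sidiropoulos, Papalexakis, and Faloutsos [1] proposed PARACOMP, which uses $P$ replicas. Their main result [1, Theorem 7] assumes $F\le I\le J\le K$, full column rank factors, $L\le M\le N$, and two anchor columns shared by all third-mode compression matrices. It asserts identifiability when
$$
(L+1)(M+1)\ge16F,\qquad P\ge\max\left(\frac IL,\frac JM,\frac{K-2}{N-2}\right). \tag{1}
$$
The first inequality, taken from [3], serves to make each replica uniquely decomposable. Later uniqueness results such as [4] relax it, but this route cannot reach replicas with fewer than $F(L+M+N-2)$ entries.

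Coupled decomposition theory [5] gives weaker conditions for tensors that share a factor matrix, which independent replicas do not. The sampling schemes of [6] need at least one uniquely decomposable subtensor. Specially designed separable measurements are studied in [7], and unstructured random ones in [8]. The sharpest related result is that of Breiding *et al.* [9]: $d+1$ generic linear measurements identify a generic point of an irreducible variety of dimension $d$. The entries of a replica are not independent generic measurements, however, and for them this count can be wrong. For instance, $PL\ge I$ is necessary however large $M$ and $N$ are. The stationarity method of [10] does handle sums of generic subspaces, but it assumes an irreducible representation, and its loss in the number of summands grows with their dimension.

This article treats replicas of every size, keeping the full column rank assumption of [1]. Theorem 1 determines the minimum number of replicas within a factor $1+O(\eta)$, where $\eta=\max(L/I,M/J,N/K)$. It is thus asymptotically exact, uniformly in $F$, as the compression ratios of all three modes grow. Theorem 2 attains the count of [9] for replicas that are small relative to the rank. Claim 1 combines the two for cubes. Theorem 3 gives the exact answer for uniquely decomposable replicas when $F,P\ge2$.

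**Notation:** We write $[n]=\{1,\dots,n\}$, $(I_1,I_2,I_3)=(I,J,K)$, and $(L_1,L_2,L_3)=(L,M,N)$. Throughout, $1\le F\le I_m$ and $1\le L_m\le I_m$, with no ordering of the modes. We put
$$
D=I+J+K-2,\qquad \ell=\min(L,M,N).
$$
The outer product is $\circ$, the standard basis vectors are $e_i$, and $x^+=\max(x,0)$. *Generic* means outside a proper algebraic subset of the complex parameter space, so a generic property holds for almost every real parameter. All constants in $O(\cdot)$ are absolute.

## II. Tensor Decomposition Preliminaries

**Rank decomposition:** The tensor of interest is
$$
X=\sum_{f=1}^F T_f,\qquad T_f=a_f\circ b_f\circ c_f,
$$
where the real matrices $A,B,C$ with columns $a_f,b_f,c_f$ have full column rank. By Kruskal's theorem [11], $X$ determines the terms $T_f$. Identifying $X$ therefore identifies $(A,B,C)$ up to a common permutation and scaling.

Let $\mathcal O$ be the set of complex tensors of this form. It is a single orbit under changes of bases in the three modes, so it is smooth, irreducible, and locally closed. Its closure $\overline{\mathcal O}$ contains every tensor of rank at most $F$.

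**Tangent spaces:** Call an index triple a *cell*, and the cells with a given index in a given mode a *slab*. For a set $\mathcal E$ of cells, let $\mathbb C^{\mathcal E}$ be the tensors supported on $\mathcal E$. Let $\Delta(\mathcal E)$ be the largest number of cells of $\mathcal E$ in one slab.

In bases where $a_f,b_f,c_f$ all equal $e_f$, the tangent space of $\mathcal O$ at $X$ is $\mathbb C^{\mathcal T}$. Here $\mathcal T$ consists, for each $f\in[F]$, of the cell $(f,f,f)$ and the three sets
$$
\{(i,f,f):i\ne f\},\qquad\{(f,i,f):i\ne f\},\qquad\{(f,f,i):i\ne f\}.
$$
We call these the *lines* $(1,f),(2,f),(3,f)$, and call $i$ the *row* of the cell. The lines are disjoint. A first-mode slab contains at most $F+J+K-2$ cells of $\mathcal T$, and similarly for the other modes. Hence
$$
|\mathcal T|=FD,\qquad \Delta(\mathcal T)\le D. \tag{2}
$$

**Weights:** Give cell $(i,j,k)$ a real weight $\alpha_i+\beta_j+\gamma_k$, with all weights distinct. For $t>0$, let $\tau_t$ multiply each entry by $t$ raised to its weight. This is a change of bases in the three modes. For a subspace $H$, let $\operatorname{top}(H)$ be the set of cells that occur as the heaviest cell in the support of a nonzero element of $H$. A basis in echelon form shows that
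$$
|\operatorname{top}(H)|=\dim H,\qquad \lim_{t\to\infty}\tau_tH=\mathbb C^{\operatorname{top}(H)}. \tag{3}
$$

**Geometric rank:** Kopparty, Moshkovitz, and Zuiddam [12] define
$$
\operatorname{gr}(Z)=\operatorname{codim}\{(v,w)\in\mathbb C^J\times\mathbb C^K: Z(\cdot,v,w)=0\},
$$
where $Z(\cdot,v,w)\in\mathbb C^I$ is the contraction of $Z$ with $v$ and $w$. We use the following facts [12, Theorem 3.2 and Lemmas 4.2, 4.4, 4.6, 5.3].

- Geometric rank is invariant under changes of bases and permutations of the modes.
- It is subadditive, and the sets $\{\operatorname{gr}\le r\}$ are closed.
- It equals $r$ for a tensor whose support consists of $r$ cells, no two in a common slab.

It is clearly positive for $Z\ne0$.

**Polymatroids:** Let $\rho$ be a monotone submodular function on the subsets of $[3]$, with $\rho(\emptyset)=0$. For each of the 16 ordered subsets $\sigma$ of $[3]$, define $y^\sigma\in\mathbb R^3$ as follows. If $m\in\sigma$ has set of predecessors $S$, then $y^\sigma_m=\rho(S\cup\{m\})-\rho(S)$. If $m\notin\sigma$, then $y^\sigma_m=0$. Edmonds [13] proved that every $y\ge0$ with $\sum_{m\in S}y_m\le\rho(S)$ for all $S$ is a convex combination of the $y^\sigma$.

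## III. Tensor Compression

Matrices $U,V,W$ of sizes $I\times L$, $J\times M$, $K\times N$ define a linear replica map by
$$
\phi(a\circ b\circ c)=U^Ta\circ V^Tb\circ W^Tc .
$$
A *design* $\Phi=(\phi_1,\dots,\phi_P)$ consists of $P$ such triples. It *identifies* $X$ if no other real tensor of rank at most $F$ has the same replicas.

We say that $P$ replicas *suffice* if almost every real design identifies $X$. Compression matrices drawn from any joint density then succeed with probability one, without anchors. By a change of bases, this property does not depend on the full column rank triple $(A,B,C)$. Let $P_{\min}$ be the least $P$ that suffices.

To measure what one replica can reveal, take generic $u_f\in\mathbb C^L$, $v_f\in\mathbb C^M$, $w_f\in\mathbb C^N$, and put
$$
E_{1,f}=\mathbb C^L\circ v_f\circ w_f,\quad E_{2,f}=u_f\circ\mathbb C^M\circ w_f,\quad E_{3,f}=u_f\circ v_f\circ\mathbb C^N .
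$$
For sets $S$ of modes, define
$$
\rho(S)=\dim\sum_{m\in S}\sum_{f=1}^FE_{m,f},\qquad d(S)=F\Big(1+\sum_{m\in S}(I_m-1)\Big),\qquad P_*=\max_{S\ne\emptyset}\frac{d(S)}{\rho(S)} .
$$
Each $\rho(S)$ is the rank of a block of the Jacobian of one random $L\times M\times N$ model, and does not depend on $I,J,K$. The function $\rho$ is monotone and submodular. Since $\rho(\{m\})\le FL_m$ and $\rho([3])\le LMN$,
$$
P_*\ge\frac{FD}{LMN},\qquad P_*\ge\frac F\ell,\qquad \eta P_*\ge1. \tag{4}
$$

**Lemma 1:** If $P<P_*$, every fixed real design, anchored or not, fails to identify $X$ for almost every $(A,B,C)$. In particular, $P_{\min}\ge P_*$.

*Proof:* Choose $S$ with $P\rho(S)<d(S)$. Varying only the factors in $S$ gives a tangent subspace of dimension $d(S)$. Each replica maps it to a space of dimension at most $\rho(S)$. So the differential of $\Phi$ on $\mathcal O$ is nowhere injective. For almost every real $(A,B,C)$ its rank is maximal, hence locally constant. The constant rank theorem then gives a curve of real rank-$F$ tensors with the same replicas. The last assertion follows by Fubini's theorem. ∎

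> **Call-out #1: Condition (1) is not always sufficient.** Take $F=P=2$, $I=J=K=10$, $L=M=5$, and $N=6$, which satisfy (1). The matrices $[U_1\ U_2]$ and $[V_1\ V_2]$ are almost surely invertible. Define $A',B'$ by
> $$U_1^TA'=U_1^TA,\quad U_2^TA'=2U_2^TA,\quad V_1^TB'=V_1^TB,\quad V_2^TB'=\tfrac12V_2^TB.$$
> Then $(A',B',C)$ has the same replicas as $(A,B,C)$, whatever $W_1,W_2$ are. It represents a different tensor, since its compression by $(U_2,V_1,W_1)$ is doubled. Anchors in one mode do not fix the relative scaling of the other two. The analogous issue for sampled subtensors is noted in [6].

The question is how far $P_{\min}$ can exceed $P_*$.

## IV. Stepping-Stone Results

The first lemma is the standard passage from local to global identifiability; compare [9].

**Lemma 2:** Suppose that $X$ is isolated in $\mathcal O\cap\Phi^{-1}(\Phi(X))$ for a generic design with $P$ replicas. Then, for a generic design, $\overline{\mathcal O}\cap\Phi^{-1}(\Phi(X))$ is finite and contained in $\mathcal O$. Moreover, $P+1$ replicas suffice.

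*Proof:* For generic $\Phi$, the fiber dimension theorem gives $\dim\Phi(\overline{\mathcal O})=\dim\mathcal O$. The image of $\overline{\mathcal O}\setminus\mathcal O$ has smaller dimension, as does the set of image points with infinite fiber. Hence the constructible set of pairs $(X',\Phi)$, with $X'\in\mathcal O$, that violate the first conclusion is not dense.

This set is invariant under changes of bases, which act transitively on $\mathcal O$. Its fiber over $X$ is therefore not dense either. One further generic replica separates $X$ from the finitely many other candidates. ∎

Next we bound how many conditions it takes for a replica to annihilate a given tensor.

**Lemma 3:** For every tensor $Z$, the set $\{(U,V,W):\phi(Z)=0\}$ has codimension at least $\min\big(LMN,\ \ell\operatorname{gr}(Z)/2\big)$.

*Proof:* Relabel the modes so that $L\le M\le N$, and put $r=\min(\operatorname{gr}(Z),2MN)$. We must show that the codimension is at least $Lr/2$.

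Let $z_{\mu\nu}=Z(\cdot,V(:,\mu),W(:,\nu))$, and order the pairs $(\mu,\nu)\in[M]\times[N]$ by the value of $\mu N+\nu$. Call a pair *dependent* if $z_{\mu\nu}$ lies in the span of the earlier vectors. Split the space of $(V,W)$ into finitely many constructible pieces according to the set of dependent pairs. Fix a piece with $MN-s$ dependent pairs. On it, $\phi(Z)=0$ imposes $Ls$ independent linear conditions on $U$. We may therefore assume $s<r$.

Group the pairs by the residue of $\nu-\mu$ modulo $N$. Some group contains $h\ge(MN-s)/N$ dependent pairs, and no two of these share a value of $\mu$ or of $\nu$. Each gives an equation
$$
z_{\mu\nu}=\sum\lambda^{\mu\nu}_{\mu'\nu'}\,z_{\mu'\nu'},
$$
where the sum is over earlier pairs that are not dependent. There are at most $hs$ coefficients in all.

Fix the coefficients. Multiply column $\mu$ of $V$ by $t^{\mu N}$ and column $\nu$ of $W$ by $t^\nu$. After division by their leading powers of $t$, the equations tend to $z_{\mu\nu}=0$ as $t\to\infty$. These $h$ limiting equations involve disjoint variables, so their solution set has codimension $h\operatorname{gr}(Z)\ge hr$. For homogeneous systems, the dimension of the solution set can only increase in a limit. The original system thus has codimension at least $hr$.

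Letting the coefficients vary, the piece has codimension at least $h(r-s)$. Since $h\ge L(1-s/(MN))$, the total codimension is at least
$$
Ls+L\Big(1-\frac s{MN}\Big)(r-s)=L\Big(r-\frac{s(r-s)}{MN}\Big)\ge L\Big(r-\frac{r^2}{4MN}\Big)\ge\frac{Lr}2 .\qquad∎
$$

The following lemma turns this into a uniqueness statement. Its use of leading cells follows Meshulam's argument for matrix spaces [14] and Briët's version for tensors [15].

**Lemma 4:** Let $\mathcal V$ be a smooth, locally closed variety of tensors, each of whose tangent spaces equals $\mathbb C^{\mathcal E}$ after a change of bases in the three modes. Fix any tensor $X_0$. If
$$
PLMN>|\mathcal E|\qquad\text{and}\qquad P\ell>12\,\Delta(\mathcal E),
$$
then for a generic design no $X'\in\mathcal V\setminus\{X_0\}$ satisfies $\Phi(X')=\Phi(X_0)$.

*Proof:* Let $\mathcal Y$ be an irreducible component of $\{X'\in\mathcal V:\operatorname{gr}(X'-X_0)=r\}$, where $r\ge1$. The difference of two points of $\mathcal Y$ has geometric rank at most $2r$. By closedness, so does every tangent vector at a smooth point of $\mathcal Y$.

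After a change of bases we obtain a subspace $H\subseteq\mathbb C^{\mathcal E}$ of dimension $\dim\mathcal Y$ on which $\operatorname{gr}\le2r$. By (3), the same bound holds on $\mathbb C^{\operatorname{top}(H)}$. Greedy selection finds at least $\dim H/(3\Delta(\mathcal E))$ cells of $\operatorname{top}(H)$, no two in a common slab. Hence
$$
\dim\mathcal Y\le\min\big(|\mathcal E|,\,6r\Delta(\mathcal E)\big)<P\min(LMN,\ \ell r/2).
$$
By Lemma 3, for each $X'\in\mathcal Y$, the designs with $\Phi(X'-X_0)=0$ have codimension at least the right-hand side. Their union over $\mathcal Y$ therefore has positive codimension. There are finitely many $\mathcal Y$. ∎

The second hypothesis of Lemma 4 is wasteful for larger replicas. The next lemma accounts for replicas one at a time, in the spirit of the specialization methods for secant varieties in [16], [17]. Let $\kappa(\mathcal E)$ be the least number of replicas for which some complex design, and hence a generic one, is injective on $\mathbb C^{\mathcal E}$.

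**Lemma 5:** Let $\mathcal E\subseteq\mathcal T$ and $G\subseteq[F]$. Let $R_m\subseteq[I_m]$ be ordered sets such that $G$, $R_1\cap[F]$, $R_2\cap[F]$, $R_3\cap[F]$ are pairwise disjoint. List the $3F$ pairs $(m,f)$ in any order, and let $q_{m,f}$ be a nonnegative integer not exceeding the dimension of $E_{m,f}$ modulo the sum of the earlier spaces.

For each $m$ and each $f\in G$, remove from $\mathcal E$ its first $q_{m,f}$ cells on line $(m,f)$ with row in $R_m$, or all such cells if there are fewer. The resulting set $\mathcal E'$ satisfies $\kappa(\mathcal E)\le\kappa(\mathcal E')+1$.

*Proof:* Write $u_i,v_j,w_k$ for the rows of $U,V,W$, so that $\phi$ sends cell $(i,j,k)$ to $u_i\circ v_j\circ w_k$. In mode $m$, take the rows indexed by $G\cup R_m$ to be generic and the others to be zero. By disjointness, a cell of $\mathcal T$ with nonzero image is of one of two kinds. An *inner* cell has all its indices in $G$. An *outer* cell lies on a line $(m,f)$ with $f\in G$ and has its row in $R_m$.

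For each $f\in G$, choose $\alpha_f,\beta_f,\gamma_f$ so that $\beta_f+\gamma_f$, $\alpha_f+\gamma_f$, $\alpha_f+\beta_f$ are the places of $(1,f),(2,f),(3,f)$ in the list. This is an invertible linear system. For $i\in R_1$, choose $\alpha_i\in(-\Lambda,-\Lambda+1)$ increasing along $R_1$, and do likewise in the other modes. Choose the remaining numbers arbitrarily. For large $\Lambda$, the outer cells are lighter than the inner cells, and are ordered first by line and then by row. A small perturbation makes all weights distinct.

Consider a removed cell, say the $n$-th on line $(1,f)$, where $n\le q_{1,f}$. The lighter cells of $\mathcal E$ with nonzero image are $n-1$ cells on this line, together with cells on earlier lines $(m,g)$ with $g\in G$. Let $E'$ be the sum of the spaces $E_{m,g}$ of those earlier lines. The map
$$
u\mapsto u\circ v_f\circ w_f \pmod{E'}
$$
has rank at least $q_{1,f}$ and depends only on rows indexed by $G$. It therefore sends any $n$ of the generic vectors $u_i$, $i\in R_1$, to independent vectors. So the image of the removed cell is not in the span of the images of the lighter cells of $\mathcal E$.

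It follows that $H=\ker\phi\cap\mathbb C^{\mathcal E}$ has $\operatorname{top}(H)\subseteq\mathcal E'$. Let $\Psi$ be a design that is injective on $\mathbb C^{\mathcal E'}$. By (3), it is injective on $\tau_tH$ for large $t$. Thus $\Psi\tau_t$, which is again a design, is injective on $H$. Together with $\phi$ it is injective on $\mathbb C^{\mathcal E}$. ∎

## V. Main Results

We now bound $\kappa(\mathcal T)$. Two sweeps of Lemma 5 remove most cells, at the cost of one replica per step, and Lemma 4 handles the rest. Put
$$
Q=\max_{S\ne\emptyset}\frac{F\sum_{m\in S}I_m}{\rho(S)} .
$$
The numerator exceeds $d(S)$ by at most $2F$, and $d(S)\ge F/\eta$. Hence
$$
P_*\le Q\le(1+2\eta)P_* . \tag{5}
$$

**Sharing replicas among modes:** Given an ordered subset $\sigma$ of $[3]$, list the pairs $(m,f)$ mode by mode according to $\sigma$, with omitted modes last. For $m\in\sigma$, let $q_m^\sigma(n)$ be the dimension of the $n$-th space of mode $m$ modulo the earlier spaces. For $m\notin\sigma$, put $q^\sigma_m(n)=0$.

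Generic dimensions are invariant under permutations of the components. So these numbers do not depend on the order used within each mode, and by submodularity they are nonincreasing in $n$. They lie in $[0,L_m]$ and sum to $y_m^\sigma$.

By Edmonds' theorem, $(FI_m/Q)_m=\sum_\sigma\lambda_\sigma y^\sigma$ for some convex weights $\lambda_\sigma$. Number the steps $p=0,1,\dots$. At step $p$, use a $\sigma$ whose number of previous uses falls furthest below $(p+1)\lambda_\sigma$; this is a simple form of fair sequencing [18]. No count ever exceeds its quota by more than one, and the deviations sum to zero. The sum of $y_m^\sigma/F$ over the first $p$ steps is therefore within $16L_m$ of $pI_m/Q$.

**Sharing replicas among components:** Keep integer counters $\pi_{m,f}$, initially zero, and write $s_m=\min_f\pi_{m,f}$. At each step, list the components of mode $m$ by increasing counter. Assign $q_{m,f}=q_m^\sigma(n)$ to the $n$-th component, and add this amount to its counter. We also allow each counter to be *reset* to the current $s_m$ before a step, at most three times in all.

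The counters of mode $m$ always differ by at most $L_m$. Indeed, if $\pi\le\pi'$ receive increments $q\ge q'$, then
$$
|(\pi+q)-(\pi'+q')|\le\max(\pi'-\pi,\ q-q')\le L_m ,
$$
and resets preserve the bound. Resets lower the mean counter by at most $3L_m$ in total, and $s_m$ never decreases. So at the start of step $p$, after any resets,
$$
\left|\frac{\pi_{m,f}}{I_m}-\frac pQ\right|\le20\eta . \tag{6}
$$

**First sweep:** The sets $R_m$ will be moving windows of rows. To meet the disjointness condition of Lemma 5, we stagger the row orders of the three modes.

Let $\theta_{m,f}\in(0,1]$ be congruent to $f/F+m/3$ modulo 1. In mode $m$, put row $f\in[F]$ at *position* $\lceil I_m\theta_{m,f}\rceil$. These positions are distinct because $I_m\ge F$. The other rows fill the remaining positions of $[I_m]$ in any order. The position of a cell on a line is that of its row.

Put $\delta=23\eta$, and suppose first that $\delta<1/6$. Call $f$ *idle* at step $p$ if $|\theta_{m,f}-p/Q|\le\delta$ for some $m$. Whenever $f$ ceases to be idle, which happens at most three times, reset its three counters. Counters receive their increments whether or not the component is idle.

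At step $p$, let $G$ be the set of components that are not idle. Let $R_m$ consist of the rows at positions in $(s_m,s_m+2L_m]$, in order of position. By (6), these positions, divided by $I_m$, are within $22\eta$ of $p/Q$. Since $1/I_m\le\eta$, every $f\in R_m\cap[F]$ has $|\theta_{m,f}-p/Q|\le\delta$, so it is idle. It cannot lie in two of the sets $R_m$, because its three values $\theta_{m,f}$ differ by at least $1/3$. Thus Lemma 5 applies. Starting from $\mathcal T$, apply it for $\lceil(1+20\eta)Q\rceil$ steps. By (6), every $s_m$ then reaches $I_m$.

We claim that, at the start of each step, no line $(m,f)$ with $f\in G$ has a remaining cell at a position in $(s_m,\pi_{m,f}]$. This is vacuous initially and after a reset. If it holds at some step, then at most $q_{m,f}$ cells remain in $(s_m,\pi_{m,f}+q_{m,f}]$. This interval is an initial part of the window, so the step removes them all. The claim follows by induction.

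Now take a cell at position $i$ on line $(m,f)$, and consider the step during which $s_m$ first reaches or passes $i$. At the start of that step, $s_m<i\le\pi_{m,f}+q_{m,f}$. So $i$ is in the window, and the cell survives only if $f$ is idle. Every surviving cell on line $(m,f)$ therefore satisfies
$$
|i/I_m-\theta_{m',f}|\le2\delta\quad\text{for some }m'. \tag{7}
$$
If $\delta\ge1/6$, omit the first sweep. Then (7) holds for all cells on lines, since each point of $(0,1]$ is within $1/3$ of some $\theta_{m',f}$.

**Second sweep:** By (7), each line of mode $m$ retains at most $3(4\delta I_m+1)=O(\eta I_m)$ cells. Restart the step count, the sequence of orders, and the counters, and make no resets. Apply Lemma 5 with $G=[F]$ and $R_m=\{F+1,\dots,I_m\}$.

Line $(m,f)$ loses either $\pi_{m,f}$ cells or all its cells with row above $F$. By (6), all cells with row above $F$ are gone after $O(\eta Q)$ steps.

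**The remaining cells:** Let $\mathcal E\subseteq[F]^3$ be what is left. If it contains the cell with row $g$ on line $(m,f)$, then (7) gives $|\theta_{m,g}-\theta_{m',f}|\le3\delta$ for some $m'$. So $(g-f)/F$ is within $3\delta$ of a multiple of $1/3$, which leaves $O(\eta F+1)$ possible values of $g-f$. Including the diagonal cells,
$$
\Delta(\mathcal E)=O(\eta F+1),\qquad |\mathcal E|\le F\Delta(\mathcal E)=O(\eta FD),
$$
where we used $F\le D$ and $\eta D\ge1$. Apply Lemma 4 with $\mathcal V=\mathbb C^{\mathcal E}$ and $X_0=0$. By (4),
$$
\kappa(\mathcal E)\le1+\max\left(\frac{|\mathcal E|}{LMN},\frac{12\Delta(\mathcal E)}{\ell}\right)=O(\eta P_*).
$$

Adding the three contributions and using (5) gives $\kappa(\mathcal T)\le(1+O(\eta))P_*$. A design that is injective on the tangent space isolates $X$ in its fiber. Lemma 2 then costs one more replica, which is absorbed because $\eta P_*\ge1$. Together with Lemma 1, this proves the main theorem.

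**Theorem 1:** There is an absolute constant $c_0$ with the following property. Let $X$ be a real $I\times J\times K$ tensor of rank $F$ whose three factor matrices have full column rank. For every replica size with $L\le I$, $M\le J$, $N\le K$,
$$
P_*\ \le\ P_{\min}\ \le\ \left(1+c_0\max\Big(\frac LI,\frac MJ,\frac NK\Big)\right)P_* .
$$

For small replicas, the sweeps are unnecessary. Apply Lemma 4 with $\mathcal V=\mathcal O$, $\mathcal E=\mathcal T$, and $X_0=X$, using (2). This excludes competitors in $\mathcal O$, and the first conclusion of Lemma 2 excludes those in $\overline{\mathcal O}\setminus\mathcal O$. If $F\ge12LMN/\ell$, the first hypothesis of Lemma 4 implies the second. With Lemma 1, we obtain the following.

**Theorem 2:** For $X$ as in Theorem 1, $P$ replicas suffice whenever $PLMN>FD$ and $P\ell>12D$. In particular, if $F\ge12\max(LM,LN,MN)$, they suffice when
$$
PLMN>F(I+J+K-2),
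$$
and they do not suffice when $PLMN<F(I+J+K-2)$.

For example, take $I=J=K=10^4$ and $F=1200$. Condition (1) admits cubic replicas only of side at least 138. Theorem 2 shows that side 10 works, with $P_{\min}=35998$ exactly.

For cubes, the two theorems together cover the whole range of ranks with bounded error.

**Claim 1:** Let $X$ be as in Theorem 1, with $I=J=K$ and $L=M=N\ne3$. Then
$$
P_0\le P_{\min}\le P_0+O(1),\qquad P_0=\max\left(\frac{F(3I-2)}{L^3},\ \frac{3I-2}{3L-2}\right).
$$

*Proof:* By Lickteig's theorem [19], for $L\ne3$ the closure of the set of $L\times L\times L$ tensors of rank at most $F$ has dimension $\min(L^3,F(3L-2))$. This dimension is the generic Jacobian rank $\rho([3])$. Hence $P_0=d([3])/\rho([3])\le P_*$.

If $F\ge12L^2$, Theorem 2 gives $P_{\min}\le P_0+1$. Otherwise, $\rho([3])\ge FL/12$. By symmetry and submodularity, $\rho(S)/|S|\ge\rho([3])/3$, so $Q=3FI/\rho([3])$. It follows that $\eta Q\le36$ and $Q-P_0\le24$. Theorem 1 now gives $P_{\min}\le(1+c_0\eta)Q\le P_0+24+36c_0$. ∎

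### A. Uniquely decomposable replicas

Call the replica size *uniquely decomposable* if almost every sum of $F$ real rank-one $L\times M\times N$ tensors has no other real decomposition into at most $F$ rank-one terms. By [3], this holds if $2\le L\le M\le N$ and $(L+1)(M+1)\ge16F$. The replicas can then be factored in parallel, and the thread outputs carry the same information as the replicas.

**Theorem 3:** Let $X$ be as in Theorem 1, let $F,P\ge2$, and let the replica size be uniquely decomposable. Put $\epsilon_m=I_m-1-P(L_m-1)$. Then $P$ replicas suffice if and only if one of the following holds:

1. $\epsilon_1^++\epsilon_2^++\epsilon_3^+\le P-2$;
2. one $\epsilon_m$ equals $P-1$, and the other two are nonpositive and not both zero.

*Proof:* Unique decomposability with $F\ge2$ forces $L,M,N\ge2$.

*Sufficiency.* For almost every design, each replica of $X$ has a unique decomposition. Every term $T=a\circ b\circ c$ of a competitor then satisfies
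$$
\phi_p(T)=\phi_p(T_{g(p)})\ne0\quad\text{for all }p, \tag{8}
$$
for some labeling $g:[P]\to[F]$. It is enough to show that, generically, (8) forces $T\in\{T_1,\dots,T_F\}$. The first replica then shows that each $T_f$ occurs once.

Fix $g$ and a set $S$ of modes, possibly empty. Consider those $T\notin\{T_1,\dots,T_F\}$ for which $S$ is the set of modes where the vector of $T$ is parallel to no column of the factor matrix. They form a family of dimension at most $1+\sum_{m\in S}(I_m-1)$.

For fixed $T$ and $p$, let $S'\supseteq S$ be the set of modes in which $T$ and $T_{g(p)}$ have nonparallel vectors. If $S'$ is empty, (8) would give $T=T_{g(p)}$, which is excluded. Otherwise, (8) says that the compressed vectors are proportional, with three ratios whose product is one. The ratios outside $S'$ are fixed, leaving $|S'|-1$ free parameters. Each choice of ratios imposes $\sum_{m\in S'}L_m$ independent linear conditions on $(U_p,V_p,W_p)$. So each replica contributes codimension at least $1+\sum_{m\in S}(L_m-1)$. The whole family is therefore excluded, for a generic design, if
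$$
\sum_{m\in S}\epsilon_m<P-1 .
$$

Under condition 1 this holds for every $S$. Under condition 2, say $\epsilon_1=P-1$, $\epsilon_2\le0$, $\epsilon_3<0$, it holds whenever $3\in S$. We may thus assume $c=c_f$ for some $f$. The columns of each $W_p^TC$ are pairwise nonparallel, so $g\equiv f$. The conditions $V_p^Tb\in\operatorname{span}(V_p^Tb_f)$ are given by $P(M-1)\ge J-1$ generic linear forms vanishing on $b_f$. After scaling, $b=b_f$. Finally, $U_p^Ta=U_p^Ta_f$ for all $p$, and $PL=I$ gives $a=a_f$.

*Necessity.* If both conditions fail, one of three cases occurs, up to relabeling the modes. Let $S=\{m:\epsilon_m>0\}$.

(a) $\sum_m\epsilon_m^+\ge P$. Then $d(S)>PF\big(1+\sum_{m\in S}(L_m-1)\big)\ge P\rho(S)$, and Lemma 1 applies.

(b) $\sum_m\epsilon_m^+=P-1$ and $\epsilon_1,\epsilon_2>0$. Then $P\ge3$. Choose $z\in\mathbb R^P$ with distinct positive entries. The all-ones vector $\mathbf 1$, the vector $z$, and its entrywise inverse $z^{-1}$ are independent. Hence there are subspaces $H_m\ni\mathbf 1$ of dimension $\epsilon_m+1$, for $m\in S$, with
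$$
z^{-1}\in H_1,\qquad z\in H_2,\qquad \sum_{m\in S}H_m=\mathbb R^P .
$$
For $m\in S$, identify $\mathbb R^{I_m}$ with $H_m\oplus(\mathbb R^{L_m-1})^P$, and let replica $p$ compress $(h,x)$ to $(h_p,x_p)$. Choose these identifications so that $a_1=(z^{-1},0)$, $b_1=(z,0)$, and, if $3\in S$, $c_1=(\mathbf 1,0)$. If $3\notin S$, the $W_p$ are arbitrary. Then
$$
T=(\mathbf 1,0)\circ(\mathbf 1,0)\circ c_1
$$
differs from $T_1$ but has the same replicas.

Vary the vectors of $T$ in the modes of $S$. The outer product of their compressions in replica $p$ has local coordinates $\prod_{m\in S}h^{(m)}_p$ and $x^{(m)}_p/h^{(m)}_p$. At $T$, the differential of all these coordinates is
$$
(\dot h,\dot x)\mapsto\Big(\sum_{m\in S}\dot h^{(m)},\ \dot x\Big),
$$
which is onto. By the implicit function theorem, every nearby design admits a real rank-one $T'\ne T_1$ with the same replicas as $T_1$. So $X-T_1+T'$ is a competitor on an open set of designs.

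(c) $(\epsilon_1,\epsilon_2,\epsilon_3)=(P-1,0,0)$. Fix a labeling $g$ and an index $p_0$. The conditions $V_p^Tb\in\operatorname{span}(V_p^Tb_{g(p)})$ for $p\ne p_0$ are given by $(P-1)(M-1)=J-M$ linear forms. Each is generic in a space of dimension $J-1$, so they are independent. On their $M$-dimensional solution space, $V_{p_0}^T$ is generically bijective.

Thus all $P$ conditions together determine $b$ up to scale. As $p_0$ was arbitrary, every $V_p^Tb$ is nonzero. The same argument gives $c$. Since $PL=I$, we can then choose $a$ so that (8) holds.

Replace $T_1,T_2$ by the solutions for the labelings $(2,1,\dots,1)$ and $(1,2,\dots,2)$. The replicas do not change. The tensor does, because the new terms are not among the $T_f$ and the decomposition of $X$ is unique. ∎

**Remark 1:** For $P\ge2$, the bound $P\ge(K-2)/(N-2)$ in (1) gives $\epsilon_3<0$. Only cases (a) and (b) can then cause failure, and third-mode anchors prevent neither. So for $F,P,L\ge2$, Theorem 3 covers every choice of sizes for which the conclusion of [1, Theorem 7] is true. It can also save replicas. For $I=J=K=500$, $F=5$, and $L=M=N=8$, condition (1) asks for 83 replicas, whereas $P_{\min}=69$.

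## VI. Summary and Take-Home Points

**Summary:** For noiseless tensors with full column rank factors, the number of replicas needed is governed by seven dimension counts, one for each nonempty set of modes. Neither anchors nor unique decomposability of the individual replicas is needed.

**Limitations:** Replicas that are not uniquely decomposable must be decoded jointly. We give no efficient algorithm for this or for the join step without anchors, and no noise analysis. The constant $c_0$ is large and has not been optimized. Theorem 2 leaves the case $PLMN=FD$ undecided. An additive absolute error over the whole range of ranks is proved only for cubes.

**Take-home points** (all for full column rank factors):

1. At every replica size, $P_{\min}$ lies between $P_*$ and $(1+O(\eta))P_*$.
2. If $F\ge12\max(LM,LN,MN)$, total storage need exceed the parameter count by at most one replica.
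3. For uniquely decomposable replicas and $F,P\ge2$, Theorem 3 decides exactly whether $P$ replicas suffice.
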